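# Optimistic Policy Iteration from Arbitrary Initial Conditions in Ordered Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic policy iteration (OPI) alternates a policy improvement with $m_k$ steps of policy evaluation. Without contractivity, the standard convergence theorems require an initial condition that the Bellman operator improves. We drop this requirement for cost minimization in Archimedean ordered vector spaces with an order unit. We assume that greedy policies exist, that the Bellman equation has a solution, and that each policy operator is the order unit plus a nonnegative subhomogeneous map. Policies may have infinite cost.

Convergence then depends on the schedule $(m_k)$. Let $t_k=m_0+\dots+m_{k-1}$. OPI converges from every initial condition in all such programs if and only if $\liminf t_k/k=1$. It does so in all finite stochastic shortest path problems satisfying the standard assumptions if and only if, for every $L$, some $k$ has $t_{k+L}<2t_k$. Every constant schedule passes this test, while $m_k=2^k$ diverges from zero on a problem with seven states. In stabilizable and detectable discrete-time linear-quadratic control, OPI converges from every positive semidefinite matrix under every schedule.

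**Subject classification.** *dynamic programming, policy iteration, Markov, linear-quadratic control*

## 1. Introduction

Most methods for solving dynamic programs descend from three algorithms: value function iteration (VFI), Howard policy iteration (HPI) and optimistic policy iteration (OPI). The last, also called modified policy iteration, goes back to van Nunen (1976) and Puterman and Shin (1978). At stage $k$ it chooses a greedy policy and applies that policy's operator $m_k$ times. It is often the fastest of the three. Unlike HPI, it remains well defined when a greedy policy has infinite cost.

For monotone contractions, OPI converges from every initial condition under every schedule $(m_k)$ (Canbolat and Rothblum, 2013; Bertsekas, 2022, Section 2.5). Recent work replaces contractivity with order structure. Sargent and Stachurski (2025) treat policy operators on partially ordered sets. Stachurski and Peng (2025) move to ordered vector spaces, where concavity supplies the required fixed point results. Peng, Stachurski and Yang (2026) use global stability.

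In the language of cost minimization, all three papers prove convergence of OPI only from initial conditions $v$ with $Tv\le v$, where $T$ is the Bellman operator. The same restriction appears in the standard results for stochastic shortest paths and undiscounted optimal control (Bertsekas, 2017, 2022). It is a substantial restriction. It excludes $v=0$ when costs are positive, and anyone who has such a $v$ already has a policy with finite cost. In linear-quadratic control it presupposes a stabilizing feedback, as do the methods of Kleinman (1968) and Hewer (1971).

This paper determines what happens without the restriction. We study cost minimization problems in which greedy policies exist, the Bellman equation has a solution, and the policy operators have a positive floor and a weak form of concavity (Assumption 4.1). VFI converges globally in every such problem. For OPI the answer depends on the improvement times $t_k=m_0+\dots+m_{k-1}$, and we find the admissible schedules exactly for three classes.

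1. *All such programs.* OPI always converges if and only if $\liminf t_k/k=1$ (Theorem 5.1). No constant schedule other than VFI qualifies.
2. *The nonexpansive ones.* OPI always converges if and only if, for every $L$, some $k$ has $t_{k+L}<2t_k$. The same criterion is exact for standard finite stochastic shortest path problems (Theorems 5.2 and 6.1). Bounded and polynomial schedules qualify. Geometric schedules do not, so evaluating policies more thoroughly can destroy convergence.
3. *Stabilizable and detectable linear-quadratic problems.* OPI converges from every positive semidefinite matrix under every schedule. For controllable systems, the number of improvements needed is bounded independently of the schedule (Theorem 6.3).

The doubling schedule $m_k=2^k$ separates the last two classes. It solves the Riccati equation globally and with quadratic convergence, yet it diverges on a shortest path problem with seven states.

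To our knowledge, the convergence results for shortest paths and linear-quadratic control are new even for constant schedules. Yu and Bertsekas (2013) remove the initial condition for shortest paths by changing the evaluation step. Lee, Park and Choi (2014) give conditions for convergence of a continuous-time linear-quadratic version of OPI. The counterexamples of Williams and Baird (1993) and Chen (2026) rely on asynchronous or nonuniform updates, whereas our updates are exact and synchronous. Our counterexamples use periodicity, which is known to disrupt OPI in average reward problems (van der Wal, 1980).

The key idea is as follows. Proofs for contractions show that the adverse part of the Bellman residual shrinks along the iteration. A multiplicative form of that argument is used for risk-sensitive average cost by Murthy, Moharrami and Srikant (2023). We measure the residual relative to the current value and pair it with the reciprocal of the value's norm. This yields a monotone quantity, which shows that OPI either converges or tends to infinity. For linear-quadratic control we find a matrix analogue: the inverses of the iterates have finite total variation, however large the iterates become.

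Sections 2 and 3 fix notation and describe the algorithm. Section 4 proves the dichotomy just mentioned, and Section 5 derives conditions on the schedule. Section 6 contains the applications.

## 2. Preliminaries

### 2.1. Ordered Vector Space

Throughout, $E\neq\{0\}$ is a real ordered vector space with positive cone $E_+$. We assume that $E$ is **Archimedean**, meaning that $v\le 0$ whenever $nv\le w$ for some $w$ and all $n\in\mathbb N$. We also fix an **order unit** $e\in E_+$, so that
$$\|v\|:=\inf\{\lambda\ge0:-\lambda e\le v\le\lambda e\}$$
is finite for all $v\in E$. This defines a norm with $v\le\|v\|e$, and $0\le v\le w$ implies $\|v\|\le\|w\|$. No lattice structure is needed.

**Example 2.1.** The space $bm\mathsf X$ of bounded measurable functions on $\mathsf X$, ordered pointwise, has order unit $e=1$. The symmetric $n\times n$ matrices, ordered by the positive semidefinite cone, have order unit $e=I$. The associated norms are the supremum norm and the spectral norm.

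### 2.2. Subhomogeneous Operators

Let $S$ be an order preserving self-map on $E_+$. We call $S$ **$e$-subhomogeneous** if
$$S(\lambda v)-e\le\lambda(Sv-e)\qquad(v\in E_+,\ \lambda\ge1).\tag{1}$$
Taking $v=0$ gives $S0\ge e$, and hence $Sv\ge e$ for all $v$. For $\lambda\in[0,1]$, inequality (1) holds in reverse.

Condition (1) holds if $S$ is concave and $S0\ge e$. It also holds if $Sv=c+Hv$ with $c\ge e$ and $H$ positively homogeneous.

We call $S$ **nonexpansive** if $S(v+\lambda e)\le Sv+\lambda e$ for all $v\in E_+$ and $\lambda\ge0$.

## 3. Abstract Dynamic Programs

We use the framework of Sargent and Stachurski (2025), stated for minimization.

### 3.1. Definition and Properties

An **abstract dynamic program** (ADP) is a pair $(V,\mathbb T)$, where $V$ is a partially ordered set and $\mathbb T=\{T_\sigma:\sigma\in\Sigma\}$ is a family of order preserving self-maps on $V$. A policy $\sigma$ is **$v$-greedy** if $T_\sigma v\le T_\tau v$ for all $\tau\in\Sigma$. The ADP is **regular** if every $v\in V$ has a greedy policy. In that case the **Bellman operator** is given by $Tv:=T_\sigma v$ for any $v$-greedy $\sigma$, and it is order preserving.

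We do not assume that every $T_\sigma$ has a fixed point.

### 3.2. Algorithms

A **schedule** is a sequence $(m_k)_{k\ge0}$ of positive integers. Its **improvement times** are $t_0=0$ and $t_{k+1}=t_k+m_k$. **Block $k$** consists of the times $t_k,\dots,t_{k+1}-1$. A **trajectory** of OPI is a sequence $(w_t)_{t\ge0}$ in $V$ such that
$$w_{t+1}=T_{\pi_t}w_t,$$
where, throughout block $k$, the policy $\pi_t$ is a fixed $w_{t_k}$-greedy policy. Ties may be broken in any way. The usual OPI iterates are $v_k:=w_{t_k}$, and the schedule $m_k\equiv1$ gives VFI.

At time $t+1$ the policy is either unchanged or greedy. Hence every trajectory satisfies
$$w_{t+2}\le T_{\pi_t}w_{t+1}\qquad(t\ge0).\tag{2}$$

When $V\subset E$ and $T$ has a unique fixed point $v^*$, we say that OPI **converges globally** under a schedule if $\|w_t-v^*\|\to0$ for every trajectory from every $w_0\in V$.

### 3.3. The Role of the Initial Condition

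Theorem 5.1 of Stachurski and Peng (2025) concerns maximization in a regular ADP on an order interval $[0,b]$. It assumes that the policy operators are concave and order continuous, with no fixed point on the lower perimeter. In $[0,1]^2$, the lower perimeter is the set of points with a zero coordinate. These conditions do not give global convergence of OPI.

**Example 3.1.** In this example only, greedy policies maximize. Let $g(y)=(1+y)/2$. Set $f_0(y)=1/2$, $f_1(y)=(1+3y)/4$ and
$$f_s(y)=\tfrac{1-s}4+\Big(g(s)-\tfrac{1-s}4\Big)\min\{y/s,1\}\qquad(0<s<1).$$
On $V=[0,1]^2$, let $T_s(x,y)=(f_s(y),x)$. Each $f_s$ is continuous, nondecreasing, concave and positive. Moreover $f_s\le g$, with equality only at $y=s$. The conditions above therefore hold, and $v^*=(1,1)$.

With $m_k\equiv2$, OPI sends $(x,y)$ to $(f_y(x),g(y))$. From $(0,1/2)$ we get $y_k=1-2^{-k-1}$ and
$$x_{k+1}/y_{k+1}\le x_k/y_k+2^{-k-2}.$$
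Hence $x_k\le1/2$ for all $k$, and OPI does not converge to $v^*$.

## 4. Fixed Point Results

This section shows that a trajectory can miss the fixed point of $T$ only by escaping to infinity. The following assumption is in force throughout the section.

**Assumption 4.1.** $(E_+,\mathbb T)$ is a regular ADP, each $T_\sigma$ is $e$-subhomogeneous, and $T$ has a fixed point $v^*\in E_+$.

### 4.1. The Bellman Operator

Set $\beta:=1-1/\|v^*\|\in[0,1)$. The first lemma is a standard estimate from the theory of concave operators (Krasnosel'skii, 1964; see also Marinacci and Montrucchio, 2019).

**Lemma 4.1.** *We have $T(\lambda v^*)\le(1+\beta(\lambda-1))v^*$ for $\lambda\ge1$, and the reverse inequality for $\lambda\in[0,1]$. Consequently $T^nv\to v^*$ for all $v\in E_+$, and $v^*$ is the only fixed point of $T$.*

*Proof.* Applying (1) to a $v$-greedy policy shows that $T$ is $e$-subhomogeneous. Thus $T(\lambda v^*)\le v^*+(\lambda-1)(v^*-e)$ for $\lambda\ge1$, and the reverse holds for $\lambda\in[0,1]$. Since $v^*-e\le\beta v^*$, the first claim follows. Every $v\in E_+$ lies between $0$ and a multiple of $v^*$, so iteration gives the rest. ∎

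It follows that $T_\sigma^n0\ge T^n0\ge(1-\beta^n)v^*$ for every $\sigma$. If $\sigma$ is $v^*$-greedy, the lemma applied to $T_\sigma$ alone gives $T_\sigma^n0\to v^*$. Thus $v^*$ is the least lifetime cost, and $v^*$-greedy policies attain it.

Given a trajectory, let $\rho_t$ be the least $\rho\ge1$ with $w_t\le\rho v^*$. It exists by the Archimedean property. Lemma 4.1 gives
$$(1-\beta^t)v^*\le w_t\le\rho_tv^*\quad\text{for all }t,\qquad \rho_{t+1}-1\le\beta(\rho_t-1)\quad\text{at improvement times}.\tag{3}$$

### 4.2. A Dichotomy

**Lemma 4.2.** *If $\eta\ge0$ and $w_{t+1}\le(1+\eta)w_t$, then $w_{t+2}-w_{t+1}\le\eta(w_{t+1}-e)$.*

*Proof.* By (2) and (1), $w_{t+2}\le T_{\pi_t}((1+\eta)w_t)\le e+(1+\eta)(w_{t+1}-e)$. ∎

**Theorem 4.3.** *Let Assumption 4.1 hold and let $(w_t)$ be a trajectory under any schedule. Then either $\|w_t\|\to\infty$ or $w_t\to v^*$. The second case occurs if and only if there are $s\ge1$ and $\eta\ge0$ with*
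$$w_{s+1}\le(1+\eta)w_s\quad\text{and}\quad\eta\|w_s\|\le\tfrac12.\tag{4}$$
*If (4) holds and $N\ge2\max\{\|w_s\|,\|v^*\|\}$, then*
$$\|w_t-v^*\|\le N^3(1-1/N)^{i(t)}\qquad(t\ge s),\tag{5}$$
*where $i(t)$ is the number of improvement times in $[s,t)$.*

*Proof.* Write $N_t=\|w_t\|$. For $t\ge1$ we have $w_t\ge e$, so $N_t\ge1$. Fix $s\ge1$ and any $\eta_s\ge0$ with $w_{s+1}\le(1+\eta_s)w_s$. Such a number exists because $w_s\ge e$. Define
$$\eta_{t+1}=\eta_t(1-1/N_{t+1})\qquad(t\ge s).$$
Since $e\ge w_{t+1}/N_{t+1}$, Lemma 4.2 and induction give
$$w_{t+1}\le(1+\eta_t)w_t\qquad(t\ge s).\tag{6}$$

Suppose $N_t$ does not tend to infinity. Then it is bounded along a subsequence, so $\eta_t\downarrow0$, and (4) holds at some time in that subsequence. All claims therefore follow once we show that (4) implies (5).

Assume (4) and take $\eta_s=\eta$. By (6), $N_{t+1}\le(1+\eta_t)N_t$. Hence
$$\frac1{N_{t+1}}-\eta_{t+1}=\frac{1+\eta_t}{N_{t+1}}-\eta_t\ge\frac1{N_t}-\eta_t.$$
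At $t=s$ the right side is at least $1/(2N_s)$. Therefore $N_t\le N$ for all $t\ge s$. With $\gamma:=1-1/N\ge\beta$, we obtain $\eta_t\le\gamma^{t-s}$ and $w_t\le Nv^*$.

Let $x_t=\gamma^{-i(t)}(\rho_t-1)$, so that $x_s\le N$. At an improvement time, (3) gives $x_{t+1}\le x_t$. At any other time, (6) gives
$$x_{t+1}\le x_t+N\gamma^{t-s-i(t)}.$$
The exponent counts the non-improvement times in $[s,t)$, so each value occurs at most once among these steps. Thus $x_t\le N+N^2\le2N^2$. Combining this with (3), $\beta^t\le\gamma^{i(t)}$ and $\|v^*\|\le N/2$ yields (5). ∎

## 5. Global Convergence

We now use Theorem 4.3 to find the schedules that rule out escape to infinity.

### 5.1. Subhomogeneous ADPs

**Theorem 5.1.** *For a given schedule, the following are equivalent:*

1. *$\liminf_k t_k/k=1$.*
2. *OPI converges globally in every ADP satisfying Assumption 4.1.*

*Proof.* Let the first statement hold, and suppose that a trajectory has $\|w_t\|\to\infty$. Then $\rho_t\to\infty$. By (3), $\rho_{t+1}\le\theta\rho_t$ at all large improvement times, where $\theta=(1+\beta)/2<1$. By (6) with $s=1$, we also have $\rho_{t+1}\le(1+\eta_1)\rho_t$ for all $t\ge1$. Hence, for some constant $C$,
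$$1\le\rho_{t_k}\le C\theta^k(1+\eta_1)^{t_k-k}.$$
The right side tends to zero along a subsequence, which is impossible. Theorem 4.3 now gives convergence.

Suppose instead that $\liminf t_k/k>1$. Let $n_t$ be the number of non-improvement times in $[0,t)$. There are $\delta\in(0,1)$ and $C\ge0$ with $n_t\ge\delta t-C$ for all $t$. Put $\Lambda=4^{1/\delta}$. On $\mathbb R^2_+$, with $e=(1,1)$ and $\Sigma=[0,2\Lambda]^2$, define
$$(T_\sigma v)(i)=2-\frac{\sigma(i)}{2\Lambda}+\frac12\max\{v(3-i),\ \sigma(i)v(i)\}\qquad(i=1,2).$$
These operators are $e$-subhomogeneous and the ADP is regular. Since $T$ maps $[0,4]^2$ into itself, it has a fixed point. Thus Assumption 4.1 holds. When $v\ge e$, the unique greedy action at $i$ is $\min\{2\Lambda,\ v(3-i)/v(i)\}$.

Let $\ell_t$ and $h_t$ be the lower and higher coordinates of $w_t$. Start from $\ell_0=16\Lambda^C$ and $h_0=2\Lambda\ell_0$, and put
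$$\Lambda_t=2\Lambda\prod_{s<t}(1+2^{-s-2})^{-1}\ge\Lambda.$$
We prove three claims by induction:

- $\ell_t\ge\ell_02^{-t}\Lambda^{n_t}$, and hence $\ell_t\ge16\cdot2^t$;
- $h_t\ge\Lambda_t\ell_t$;
- if $t\ge1$, then $\pi_{t-1}$ is at least $\Lambda_t$ at the high state of $w_t$ and at most $1$ at the low state.

The claims hold at $t=0$. Assume them at $t$.

If $t$ is an improvement time, the low state chooses an action of at least $\Lambda_t$ and receives a value of at least $h_t/2$. The high state chooses an action of at most $1$ and receives a value in $[\ell_t/2,\ 2+\ell_t/2]$.

Otherwise, the high state receives at least $\Lambda_th_t/2$. The low state receives a value in $[h_t/2,\ 2+h_t/2]$, where $h_t\ge\Lambda\ell_t$.

In both cases, the ratio of the first new value to the second is at least $\Lambda_t/(1+4/\ell_t)\ge\Lambda_{t+1}$. All three claims follow at $t+1$. Hence $\ell_t\to\infty$. ∎

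**Remark 5.1.** Under Assumption 4.1, every bounded schedule converges globally if some iterate $T^n$ has bounded range. Indeed, (6) gives $v_{k+1}\le\lambda Tv_k$ for a constant $\lambda\ge1$. By subhomogeneity, $v_{k+n}\le\lambda^nT^nv_k$, which is bounded, and Theorem 4.3 applies.

### 5.2. Nonexpansive ADPs

We say that a schedule satisfies **Condition S** if
$$\text{for every }L\in\mathbb N\text{ there is a }k\text{ with }t_{k+L}<2t_k.$$
If Condition S fails, then $t_k$ grows at least geometrically. The condition therefore holds whenever $m_k$ grows subexponentially. It fails for $m_k=\lceil a^k\rceil$ with any $a>1$.

**Theorem 5.2.** *If Assumption 4.1 holds, each $T_\sigma$ is nonexpansive, and the schedule satisfies Condition S, then OPI converges globally.*

*Proof.* Fix a trajectory, put $u_t=w_{t+1}-w_t$, and choose $M>0$ with $u_0\le Me$. By (2) and nonexpansiveness, $u_t\le Me$ for all $t$. In particular, $\|w_t\|\le\|w_0\|+Mt$. We claim that
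$$t\,u_t\le Mw_t\qquad(t\ge1).\tag{7}$$
This holds at $t=1$ because $e\le w_1$. If it holds at $t$, Lemma 4.2 gives $t\,u_{t+1}\le M(w_{t+1}-e)$. Adding $u_{t+1}\le Me$ gives (7) at $t+1$.

Fix $L$ and choose $k$ with $s:=t_{k+L}<2t_k$. The interval $[t_k,s)$ contains $L$ improvement times, at which (3) applies. It contains fewer than $t_k$ other times. At each of these, (7) gives $\rho_{t+1}\le(1+M/t_k)\rho_t$. Induction along the interval yields
$$\rho_s\le\exp(M)\,(1+\beta^L\rho_{t_k}).$$
We have $\rho_{t_k}\le\|w_0\|+Ms$ and $s\ge L$. Therefore
$$\frac Ms\|w_s\|\le M\exp(M)\,\|v^*\|\Big(\frac1L+\beta^L(\|w_0\|+M)\Big).$$
For large $L$ the right side is at most $1/2$. By (7), condition (4) then holds with $\eta=M/s$, and Theorem 4.3 applies. ∎

Theorem 6.1 below shows that Condition S cannot be weakened, even for finite affine programs.

## 6. ADP Applications

### 6.1. Stochastic Shortest Paths

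Consider finitely many states and actions, with policy operators $T_\sigma v=c_\sigma+P_\sigma v$ on $\mathbb R^{\mathsf X}$. Costs may have either sign. Each $P_\sigma$ is substochastic, and the missing mass is the probability of termination. A policy is **proper** if it terminates with probability one from every state.

We call the problem a **standard SSP** if a proper policy exists and every improper $\sigma$ has $(T_\sigma^n0)(x)\to\infty$ for some $x$. In a standard SSP, $T$ has a unique fixed point $v^*$ in $\mathbb R^{\mathsf X}$, which is the optimal cost (Bertsekas and Tsitsiklis, 1991).

**Theorem 6.1.** *For a given schedule, the following are equivalent:*

1. *Condition S holds.*
2. *OPI converges globally on $\mathbb R^{\mathsf X}$ in every standard SSP.*

*Moreover, if $t_{k+L}\ge2t_k$ for all $k$, then there is a standard SSP on which every trajectory from $w_0=0$ has $\|w_t\|\to\infty$. It has $2L+5$ nonterminal states, at most two actions per state, and costs in $[1,11]$.*

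For $m_k=2^k$ we can take $L=1$, which gives seven states.

*Proof.* **Sufficiency.** We reduce to positive costs. In a standard SSP, every closed recurrent class of every policy has positive average cost. Otherwise, using that policy on the class and a proper policy elsewhere would give an improper policy whose costs are bounded above.

There are finitely many such classes, so the problem remains standard when all costs are lowered by some $\varepsilon>0$. The optimal cost $f$ of the lowered problem satisfies $T_\sigma f\ge f+\varepsilon$ for all $\sigma$. This inequality survives subtraction of a positive constant from $f$, so we may assume $f\le w_0$.

In the variable $(v-f)/\varepsilon$, the problem has the same transitions and greedy policies, a nonnegative initial condition, and costs of at least $1$. Theorem 5.2 applies.

**Necessity.** Suppose $t_{k+L}\ge2t_k$ for all $k$, and put $J=2L+3$. The states are $a,b,1,\dots,J$, with the following actions.

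| State | Action | Cost | Next state |
|---|---|---|---|
| $a$ | continue | $11$ | $b$ |
| $b$ | return | $1$ | $a$ |
| $b$ | leave | $7$ | $J$ |
| $1\le j\le J$ | wait | $c_j=8+1/j$ | $j$ |
| $2\le j\le J$ | advance | $10$ | $j-1$ |
| $1$ | advance | $10$ | $a$ with probability $0.9$, otherwise termination |

The policy that always leaves and advances is proper, and all costs are positive. Hence this is a standard SSP.

Let $w_0=0$. We show by induction that $b$ returns in every block. Suppose that it returns in all blocks before $k$. Then, up to time $t_k$, the increments of $w_t(a)$ alternate between $11$ and $1$, and
$$6t\le w_t(a)\le6t+5.$$
Returning at time $t_k$ therefore has value at most $6t_k+6$. Since leaving costs $7$, it suffices to prove
$$w_{t_k}(J)\ge6t_k.\tag{8}$$

*Step 1. If a state $j<J$ waits in block $i$, then $j+1$ waits in block $i+1$.*

The advantage of waiting at $j+1$ is
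$$\Delta_t=10+w_t(j)-c_{j+1}-w_t(j+1).$$
If $j+1$ waits in block $i$, then $\Delta_{t_i}\ge0$, and $\Delta_t$ rises by $c_j-c_{j+1}>0$ at each step of the block. If $j+1$ advances in block $i$, then at $t=t_{i+1}$ we have
$$w_t(j+1)=10+w_{t-1}(j)=10+w_t(j)-c_j,$$
so $\Delta_t=c_j-c_{j+1}$. In both cases $\Delta_{t_{i+1}}>0$.

*Step 2. If $j$ waits in a block $i<k$ and $j+k-1-i\le J$, then $w_{t_k}(J)\ge8(t_k-t_i)$.*

By Step 1, state $j+r$ waits in block $i+r$ for $0\le r\le k-1-i$. During that block the set $\{j+r,\dots,J\}$ is closed under the policy, and every cost on it exceeds $8$. The minimum of $w_t$ over this set therefore rises by at least $8$ per step. These sets are decreasing in $r$ and all contain $J$. As $w_{t_i}\ge0$, the claim follows.

*Step 3. If $2\le i\le k$, then state $1$ or state $2$ waits in one of the blocks $i-2$, $i-1$, $i$.*

Suppose both states advance in blocks $i-2$ and $i-1$, and let $t=t_i$. Then both advance at times $t-2$ and $t-1$. The values of advancing at time $t$ from states $1$ and $2$ are therefore
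$$w_t(1)+0.9\,[w_t(a)-w_{t-1}(a)]\qquad\text{and}\qquad w_t(2)+0.9\,[w_{t-1}(a)-w_{t-2}(a)].$$
One of the two brackets equals $11$. At the corresponding state, advancing adds $9.9$ to the current value, while waiting adds at most $9$. That state waits in block $i$.

We can now prove (8). It is trivial for $k=0$. State $1$ waits in block $0$, so Step 2 gives (8) for $1\le k\le J$.

For $k>J$, Step 3 provides a state $j\le2$ that waits in a block $i$ with $k-2L-2\le i\le k-2L$. Then $j+k-1-i\le J$ and $t_i\le t_k/4$. Step 2 gives $w_{t_k}(J)\ge8\cdot\frac34t_k$, which is (8).

Thus $b$ always returns, and $w_t(a)\ge6t$ for all $t$. ∎

### 6.2. Quantile and Risk-Sensitive Preferences

Theorem 5.2 requires neither finiteness nor linearity. On a measurable state space, consider
$$(T_\sigma v)(x)=c(x,\sigma(x))+d(x,\sigma(x))\,\mathcal M[v(X')].\tag{9}$$
Here $X'$ is the next state given $x$ and $\sigma(x)$, and $v(X')=0$ upon termination. The cost $c$ is bounded with $\inf c>0$. The discount factor $d$ takes values in $[0,1]$ and may equal $1$ everywhere. The certainty equivalent $\mathcal M$ is one of the following:

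- the expectation, a lower quantile, or conditional value at risk;
- the entropic functional $\mathcal M[Z]=\theta^{-1}\ln\mathbb E\exp(\theta Z)$ with $\theta<0$.

**Proposition 6.2.** *Suppose that (9) defines a regular ADP on $(bm\mathsf X)_+$ and that $T$ has a fixed point in this space. Then OPI converges globally under every schedule satisfying Condition S.*

*Proof.* Take $e$ to be the constant function $\inf c$. Each $\mathcal M$ is order preserving, vanishes at zero and commutes with the addition of constants. Each is also positively homogeneous or concave. Hence every $T_\sigma$ is nonexpansive and $e$-subhomogeneous, and Theorem 5.2 applies. ∎

For costs, $\theta<0$ is the risk-seeking case. The conclusion fails for $\theta>0$.

**Example 6.1.** Fix $m\ge2$ and take $\theta=\ln2$, unit costs and $d\equiv1$. The states are $1,\dots,m$, and each $i<m$ leads to $i+1$. At $m$ one can restart at $1$, or attempt to exit. An attempt terminates with probability $3/4$ and otherwise remains at $m$. In the variable $z=2^v$, the Bellman equation is
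$$z(i)=2z(i+1)\quad(i<m),\qquad z(m)=\min\Big\{2z(1),\ \frac{z(m)+3}2\Big\}.$$
It has the solution $z(i)=3\cdot2^{m-i}$.

At any positive multiple of $(1,\dots,1,4)$, restarting is strictly greedy, and $m$ evaluation steps multiply $z$ by $2^m$. So OPI with $m_k\equiv m$ diverges from $v=(0,\dots,0,2)$.

In the variable $z-1$, the policy operators are affine with unit costs and Assumption 4.1 holds. The failure of constant schedules in Theorem 5.1 thus occurs already in finite affine programs.

### 6.3. Linear-Quadratic Control

Let the state $x\in\mathbb R^n$ evolve by $x'=Ax+Bu$, with cost $x^\top Qx+u^\top Ru$. Here $Q$ is positive semidefinite and $R$ is positive definite. A policy is a feedback matrix $F$. Writing $A_F=A+BF$, its operator on the positive semidefinite matrices is
$$T_FP=Q+F^\top RF+A_F^\top PA_F.$$
Matrix inequalities below refer to the semidefinite order. The unique $P$-greedy policy is $F(P)=-(R+B^\top PB)^{-1}B^\top PA$, and completing the square gives
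$$T_FP=TP+(F-F(P))^\top(R+B^\top PB)(F-F(P)).\tag{10}$$

A matrix is **stable** if its spectral radius is below one. The problem is **stabilizable** if some $A_F$ is stable, and **detectable** if $A-HQ^{1/2}$ is stable for some $H$. It is **controllable** if $\ker B^\top$ contains no nonzero $A^\top$-invariant subspace.

In a stabilizable and detectable problem, $T$ has a unique positive semidefinite fixed point $P^*$, and $A_{F(P^*)}$ is stable (Kučera, 1972).

**Theorem 6.3.** *Let the problem be stabilizable and detectable, and let $(P_k)$ be the OPI iterates from any positive semidefinite $P_0$.*

1. *Under every schedule, the trajectory converges to $P^*$. In particular, the greedy policies are eventually stabilizing.*
2. *If the problem is also controllable, there are $k_0$, $C$ and $\gamma<1$ such that $\|P_k-P^*\|\le C\gamma^k$ for all $k\ge k_0$. These constants depend on the problem and on $P_0$, but not on the schedule.*
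3. *If $m_k=2^k$, then $\|P_k-P^*\|\le C\gamma^{2^k}$ for some $C$ and $\gamma<1$.*

We begin with a standard reduction.

**Lemma 6.4.** *It suffices to prove Theorem 6.3 when $Q\ge I$. In that case Assumption 4.1 holds with $e=I$.*

*Proof.* Choose $H$, a number $\theta\in(0,1)$ and an inner product norm $|\cdot|$ such that $|(A-HQ^{1/2})x|\le\theta|x|$. By convexity, for some $\kappa>0$,
$$|Ax+Bu|^2\le\theta|x|^2+\frac{|HQ^{1/2}x+Bu|^2}{1-\theta}\le\theta|x|^2+\kappa\,(x^\top Qx+u^\top Ru).$$
Define the symmetric matrix $Z$ by $x^\top Zx=|x|^2/(2\kappa)$. The modified cost
$$x^\top Qx+u^\top Ru+x^\top Zx-(Ax+Bu)^\top Z(Ax+Bu)$$
is then positive definite in $(x,u)$. The translation $P\mapsto P+Z$ carries trajectories and fixed points of the original problem to those of the modified one.

Completing the square, the modified cost equals $x^\top\tilde Qx+(u-Dx)^\top\tilde R(u-Dx)$, with $\tilde Q$ and $\tilde R$ positive definite. Taking $u-Dx$ as the control only relabels policies, and it preserves stabilizability and controllability. Finally, multiply costs and values by a constant so that $\tilde Q\ge I$. The policy operators are affine, so Assumption 4.1 holds. ∎

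From now on $Q\ge I$. We write $(W_t)$ for the trajectory and $(F_t)$ for its policies. For $t\ge1$ we have $W_t\ge I$, so $Y_t:=W_t^{-1}$ lies in the compact order interval $[0,I]$. Let $\|\cdot\|_1$ denote the trace norm. The next lemma is the main step.

**Lemma 6.5.** *If $Q\ge I$, then, under every schedule,*
$$\sum_{t\ge2}\|Y_{t+1}-Y_t\|_1\le n+2\operatorname{tr}(T_{F_0}^2W_0).$$

*Proof.* For symmetric $U$ and $M\ge0$, define
$$\psi(U,M)=\max\{\operatorname{tr}(UX):0\le X\le M\}.$$
This function is nonnegative and nondecreasing in each argument, and $\psi(U,I)$ is the sum of the positive eigenvalues of $U$. Directly from the definition,
$$\psi(U,M+M')\ge\psi(U,M)+\psi(U,M'),\qquad\psi(G^\top UG,M)\le\psi(U,GMG^\top).\tag{11}$$
Put $U_t=W_{t+1}-W_t$ and $\Phi_t=\psi(U_t,Y_t)$. Fix $t\ge1$ and let $G=A_{F_t}$. By (2) and $Q\ge I$,
$$U_{t+1}\le G^\top U_tG\qquad\text{and}\qquad G^\top W_tG\le W_{t+1}-I.$$
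Let $M=Y_{t+1}+Y_{t+1}^2$, which commutes with $W_{t+1}$. Then
$$M^{1/2}G^\top W_tGM^{1/2}\le M^{1/2}(W_{t+1}-I)M^{1/2}=I-Y_{t+1}^2\le I.$$
Thus $W_t^{1/2}GM^{1/2}$ has spectral norm at most one. So does its transpose, which means that $GMG^\top\le Y_t$. Using (11),
$$\Phi_t\ge\psi(U_t,GMG^\top)\ge\psi(U_{t+1},M)\ge\Phi_{t+1}+\psi(U_{t+1},Y_{t+1}^2).$$
Summing over $t$ gives
$$\sum_{t\ge2}\psi(U_t,Y_t^2)\le\Phi_1\le\operatorname{tr}W_2\le\operatorname{tr}(T_{F_0}^2W_0).\tag{12}$$

Now let $D_t=Y_t-Y_{t+1}$. Expanding the products shows that
$$Y_tU_tY_t-D_t=D_tW_{t+1}D_t\ge0.$$
Hence $\psi(D_t,I)\le\psi(Y_tU_tY_t,I)\le\psi(U_t,Y_t^2)$. Finally,
$$\|D_t\|_1=2\psi(D_t,I)-\operatorname{tr}D_t.$$
The partial sums of $-\operatorname{tr}D_t$ telescope and are at most $n$. The claim now follows from (12). ∎

At improvement times, the inverses evolve by a map that extends to singular matrices.

**Lemma 6.6.** *Let $Q\ge I$ and let the problem be controllable. Then $Y\mapsto(T(Y^{-1}))^{-1}$ extends to a continuous map $\Gamma$ on $[0,I]$ whose only fixed point is $(P^*)^{-1}$.*

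*Proof.* Put $M_Y=Y+BR^{-1}B^\top$. For positive definite $Y$, two applications of the matrix inversion lemma give $T(Y^{-1})=Q+A^\top M_Y^{-1}A$ and
$$\Gamma(Y)=Q^{-1}-Q^{-1}A^\top(M_Y+AQ^{-1}A^\top)^{-1}AQ^{-1}.$$
Controllability implies $\ker A^\top\cap\ker B^\top=\{0\}$. The matrix in parentheses is therefore positive definite for all $Y\ge0$, and the formula defines a continuous extension. Equivalently,
$$y^\top\Gamma(Y)y=\min_z\big\{(y-A^\top z)^\top Q^{-1}(y-A^\top z)+z^\top M_Yz\big\},$$
where the minimum is attained. It follows that
$$\ker\Gamma(Y)=A^\top(\ker Y\cap\ker B^\top).$$
If $\Gamma(Y)=Y$, comparing dimensions shows that $\ker Y\subset\ker B^\top$, and then $\ker Y$ is $A^\top$-invariant. By controllability, $Y$ is invertible. So $Y^{-1}$ is a fixed point of $T$ and equals $P^*$. ∎

*Proof of Theorem 6.3.* By Lemma 6.4 we may assume $Q\ge I$.

**The controllable case.** Let $\mathcal O$ be the set of invertible $Y\in[0,I]$ for which $W=Y^{-1}$ satisfies
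$$\|W\|<2\|P^*\|\qquad\text{and}\qquad\|TW-W\|<\eta:=\frac1{4\|P^*\|}.$$
This set is relatively open and contains $(P^*)^{-1}$. By Lemma 6.6 and compactness, there is a $c>0$ such that $\|\Gamma(Y)-Y\|_1\ge c$ on $[0,I]\setminus\mathcal O$.

At every improvement time $t\ge2$ we have $Y_{t+1}=\Gamma(Y_t)$. By Lemma 6.5, at most
$$K:=\big\lfloor\big(n+2\operatorname{tr}(T_{F_0}^2W_0)\big)/c\big\rfloor$$
of these times have $Y_t\notin\mathcal O$. The number $K$ does not depend on the schedule.

Hence $Y_s\in\mathcal O$ for some $s=t_k$ with $2\le k\le K+2$. Since $W_s\ge I$, condition (4) holds at $s$. Theorem 4.3, with $N=4\|P^*\|$, proves the first two statements for controllable problems.

**The stabilizable case.** If $B=0$, then $A$ is stable and OPI coincides with VFI. Otherwise, the Kalman decomposition provides orthonormal coordinates in which
$$A=\begin{pmatrix}A_1&A_3\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},$$
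with $(A_1,B_1)$ controllable and $A_2$ stable. Partition the other matrices in the same way:
$$W_t=\begin{pmatrix}p_t&q_t\\q_t^\top&r_t\end{pmatrix},\qquad F_t=(f_t\ \ g_t).$$
By Theorem 4.3, it suffices to show that $(W_t)$ is bounded.

The sequence $(p_t)$ is a trajectory of the controllable problem $(A_1,B_1,Q_{11},R)$, with policies $(f_t)$. Thus $p_t\to p^*$ and $f_t\to f^*$, the solution of that problem. The matrices $G_t:=A_1+B_1f_t$ converge to a stable matrix $G^*$.

The off-diagonal block satisfies
$$q_{t+1}=G_t^\top q_tA_2+(f_t^\top R+G_t^\top p_tB_1)\,g_t+Q_{12}+G_t^\top p_tA_3.$$
The coefficient of $g_t$ tends to zero, because $Rf^*+B_1^\top p^*G^*=0$. If $s\le t$ is the latest improvement time, then
$$g_t=-(R+B_1^\top p_sB_1)^{-1}B_1^\top(p_sA_3+q_sA_2).$$
Hence $\|g_t\|$ is at most a constant times $1+\max_{s\le t}\|q_s\|$.

The linear map $q\mapsto(G^*)^\top qA_2$ has spectral radius below one, so it is a strict contraction in some norm. In that norm there are $\theta<1$ and $C$ such that, for all large $t$,
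$$\|q_{t+1}\|\le\theta\max_{s\le t}\|q_s\|+C.$$
Therefore $(q_t)$ is bounded, and so is $(g_t)$. It follows that $r_{t+1}-A_2^\top r_tA_2$ is bounded. As $A_2$ is stable, $(r_t)$ is bounded too. This proves the first statement.

**The doubling schedule.** Given convergence, the local analysis is the usual one for Newton-type iterations (compare Hewer, 1971). Let $\varepsilon_k=\|P_k-P^*\|$ and $F=F(P_k)$. By (10) and smoothness of $F(\cdot)$, the matrix $\Delta:=T_FP^*-P^*$ has norm $O(\varepsilon_k^2)$. Also,
$$P_{k+1}-P^*=(A_F^{m_k})^\top(P_k-P^*)A_F^{m_k}+\sum_{j<m_k}(A_F^j)^\top\Delta A_F^j.$$
For $F$ near $F(P^*)$, the powers of $A_F$ decay at a uniform geometric rate. Thus, for some $C\ge1$, some $\theta<1$ and all large $k$,
$$\varepsilon_{k+1}\le C(\theta^{m_k}\varepsilon_k+\varepsilon_k^2).$$
With $m_k=2^k$, the numbers $x_k=2C\max\{\varepsilon_k,\theta^{2^k}\}$ tend to zero and eventually satisfy $x_{k+1}\le x_k^2$. The third statement follows. ∎

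## 7. Conclusion

Under Assumption 4.1, a trajectory of OPI either converges or escapes to infinity. Which schedules prevent escape depends on the class of programs. For the whole class, improvement times must have upper density one. For nonexpansive programs and standard stochastic shortest path problems, the exact requirement is Condition S. For stabilizable and detectable linear-quadratic problems, there is no restriction.

These results concern exact, synchronous updates. On infinite state spaces they require the optimal cost to be bounded by a multiple of the cost floor. Approximate updates and pointwise convergence to unbounded value functions are not covered.
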